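# Masked Decoding Identifies Private and Shared Factors in Nonlinear Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unpaired data from several domains, each of which switches on a subset of Gaussian latent factors before a common nonlinear decoder. We prove that the masks identify the factors when the decoder is bi-Lipschitz, has bounded second derivatives, and has the orthogonal Jacobian columns that variational autoencoders favor. For every decoder in this nonparametric class, all factors are identified up to sign and permutation as soon as their on/off patterns are distinct. Hence $\lceil\log_2(m+1)\rceil$ domains suffice for $m$ factors, and this number is optimal. Private and shared blocks of arbitrary dimension are identified for every analytic decoder in the class and almost every value of the switched-off factors. Within bounded classes of decoders, near-minimizers of the masked $\beta$-VAE objective with a column penalty recover this decomposition as $\beta\to0$. The main tool is a rigidity theorem: a single latent traversal, known only up to bounded error, determines its factor on the whole data manifold.

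## 1. Introduction

A representation learned from several datasets is useful for transfer only if its common coordinates mean the same thing in all of them. Suppose that two microscopes image the same kind of specimen. The stage position varies under both instruments, the staining varies only under the first, and the focus varies only under the second. We would like one coordinate to report position under both, although no image from one instrument is paired with an image from the other.

*Learning Switchable Representation with Masked Decoding and Sparse Encoding* (Anonymous, n.d.; hereafter SR) proposed a simple method for this problem. Each domain masks the private coordinates of the other domains before decoding, and a penalty counts the coordinates in use. SR gave an identifiability result for two domains and a linear decoder. Its experiments used a nonlinear $\beta$-VAE, and it left the nonlinear theory open.

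Masks and sparsity alone cannot settle the nonlinear case. Away from the intersection of the domains, private and shared factors can be stirred together without changing any distribution or any count. A VAE supplies a further inductive bias, because its diagonal posterior favors orthogonal Jacobian columns. This bias is also insufficient alone, since it can leave rotations of the Gaussian prior undetected.

In this work, we show that the two biases together are sufficient. The masks locate a traversal of each shared factor inside an intersection of domains, which typically has probability zero. Orthogonality and Gaussian tails then propagate this information to every data point. No genericity of the decoder is required.

## 2. Method

We observe pairs $(x,k)$ with $x\in\mathbb R^d$ and domain label $k\in\{1,\dots,L\}$. A *model* consists of masks $u_k\in\{0,1\}^m$ with nonempty supports $S_k$, a *rest point* $b\in\mathbb R^m$, and a decoder $g:\mathbb R^m\to\mathbb R^d$. The distribution $P_k$ of domain $k$ is the law of

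$$
x=g(z),\qquad z=u_k\odot\xi+(1-u_k)\odot b,\qquad \xi\sim N(0,I_m). \tag{1}
$$

SR uses $b=0$. In domain $k$, the vector $z$ ranges over $E_k=b+\mathbb R^{S_k}$, which we parametrize by $z_{S_k}$. We write $\gamma$ for the standard Gaussian measure in any dimension.

The *pattern* of factor $i$ is $\{k:i\in S_k\}$. Factors with empty pattern are deleted. The *block* $B_T$ consists of the factors with pattern $T$, and $E_T=\bigcap_{k\in T}E_k$. A block is private if $|T|=1$ and shared otherwise.

We treat two settings, each with its own sparsity penalty $r$.

* **Free masks.** All patterns are allowed, and $r=m$.
* **Private/shared masks**, as in SR. Here $L\ge2$, the only patterns are the singletons and $\{1,\dots,L\}$, and the block sizes are $m_k$ and $m_{\rm shared}$. The penalty is

$$
r=\sum_k m_k+\lambda\, m_{\rm shared},\qquad 0\le\lambda<L. \tag{2}
$$

A model is *regular* if $g$ is $C^2$ with bounded first and second derivatives and is bi-Lipschitz on each $E_k$. It is *orthogonal* if, on each $E_k$, the columns $\partial_i g$ with $i\in S_k$ are pairwise orthogonal. We put $\ell_i=\|\partial_i g\|$.

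This class is nonparametric. Any smooth, positive, $\mathbb Z^m$-periodic functions $\ell_1,\dots,\ell_m$ occur when $d$ is large. Indeed, take $g(z)=(\epsilon z,\Psi(z))$, where $\Psi$ isometrically embeds the torus with metric $\operatorname{diag}(\ell_i^2-\epsilon^2)$ (Nash, 1956).

**Identifiability** For shared blocks with several factors, we exclude one kind of accidental vanishing.

> **(N)** Let $|T|\ge2$ and $k\in T$. Let $i,i'\in B_T$ be distinct, and let $a\in S_k\setminus\{i,i'\}$. If $\partial_a(\ell_i/\ell_{i'})$ vanishes on a nonempty relatively open subset of $E_T$, then it vanishes on all of $E_k$.

Hats refer to a second model in the same setting. Its dimension, masks and rest point may all differ from the true ones.

**Theorem 2.1.** *Let the true model be regular and orthogonal. Assume that $g$ is an injective immersion and that (N) holds. Let a second regular orthogonal model satisfy $\hat P_k=P_k$ for all $k$ and $\hat r\le r$.*

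*Then, after a permutation of its coordinates, the second model has the true masks. Moreover, there are Gaussian-preserving diffeomorphisms $h_T$, independent of the domain, such that*

$$
\hat z_{B_T}=h_T(z_{B_T})\quad\text{whenever } k\in T,\ z\in E_k,\ \hat z\in\hat E_k,\ g(z)=\hat g(\hat z). \tag{3}
$$

*If $|B_T|=1$, then $h_T=\pm\mathrm{id}$. Condition (N) holds automatically in each of the following cases:*

1. *every shared block has at most one factor, with arbitrary $g$, $b$ and private dimensions;*
2. *$g$ is real analytic and $b$ lies outside a closed Lebesgue-null set depending on $g$, with arbitrary block sizes.*

Thus mixing within each block is the only ambiguity, as in the linear result of SR. The restriction $\lambda<2$ there becomes $\lambda<L$.

Why should an intersection of probability zero determine a factor everywhere? The answer is the following theorem, which concerns a single distribution.

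**Theorem 2.2 (One traversal determines a factor).** *Let $g,\hat g:\mathbb R^n\to\mathbb R^d$ be bi-Lipschitz $C^2$ maps with bounded second derivatives and $g_\#\gamma=\hat g_\#\gamma$. Suppose that the first Jacobian column of each map is everywhere orthogonal to its other columns. If*

$$
\sup_{t\ge0}\ \operatorname{dist}\big(g(te_1),\ \hat g([0,\infty)e_1)\big)<\infty,
$$

*then $g(z)=\hat g(\hat z)$ implies $\hat z_1=z_1$.*

The discrepancy between the two coordinates satisfies a nonlinear wave equation in which the factor plays the role of time. We have no initial data for this equation. However, the Gaussian weight damps it strongly as time runs inward from infinity. An entropy estimate turns the bounded error of the traversal into exact agreement. Appendix A proves Theorem 2.2, and Appendix B deduces Theorem 2.1.

**Implementation by VAE** The learner does not have to impose orthogonality or match distributions explicitly. Let $\mu(x)$ and $\sigma(x)$ be a measurable encoder that does not see the domain label, and put $\zeta=\mu(x)+\sigma(x)\odot\epsilon$ with $\epsilon\sim N(0,I)$. For fixed weights $\pi_k>0$, define

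$$
\begin{aligned}
J_\beta=\sum_k\pi_k\,\mathbb E_{x\sim P_k}\Big[&\tfrac12\mathbb E_\epsilon\big\|x-\hat g\big(\hat u_k\odot\zeta+(1-\hat u_k)\odot\hat b\big)\big\|^2\\
&+\tfrac\beta2\sum_i(\mu_i^2+\sigma_i^2-\log\sigma_i^2-1)\Big]+\beta\hat r .
\end{aligned} \tag{4}
$$

This is the masked $\beta$-VAE objective together with the column penalty. Let $\mathcal M_R$ be the class of models in the chosen setting such that:

* $\hat m$, $|\hat b|$ and $\|\hat g(0)\|$ are at most $R$;
* $\hat g$, $D\hat g$ and $D^2\hat g$ are $R$-Lipschitz;
* $\|\hat g(z)-\hat g(z')\|\ge|z-z'|/R$ on each $\hat E_k$.

**Theorem 2.3.** *Let the true model belong to $\mathcal M_R$ and satisfy the assumptions of Theorem 2.1. Let $\beta_\nu\to0$. Choose models in $\mathcal M_R$ and encoders whose values of $J_{\beta_\nu}$ are within $o(\beta_\nu)$ of the infimum.*

*Then every subsequence has a further subsequence along which, after a permutation, the masks are the true masks and*

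$$
\mathbb E_{x\sim P_k}\big|\mu_{B_T}(x)-h_T(z_{B_T})\big|^2\longrightarrow0\qquad(k\in T),
$$

*for some maps $h_T$ as in Theorem 2.1. If $b=0$, the same holds with $\hat b$ fixed at $0$.*

The proof is in Appendix C.

**Related Work** The closest result on masking is due to Xu et al. (2024). Building on Kivva et al. (2022), they identify masked Gaussian factors under piecewise linear mixing, provided that no pattern is contained in another. They allow dependent factors, which we do not. Ahuja et al. (2023) use frozen factors with polynomial decoders, and Moran & Krishnan (2026) use anchor features. Kong et al. (2022), Shrestha & Fu (2025) and Timilsina et al. (2026) identify shared content under a variability assumption on the domain distributions. The last of these uses orthogonality to recover style once content is known, as we do for the private blocks.

Orthogonal decoders are the subject of independent mechanism analysis (Gresele et al., 2021). Global identifiability is known for local isometries (Horan et al., 2021) and conformal maps (Buchholz et al., 2022), under non-Gaussianity assumptions. For general orthogonal maps, Buchholz et al. exclude smooth deformations that are fixed near the boundary. The connection with wave equations is theirs. Allen (2024) assumes that each singular value depends only on its own coordinate, together with a distinct-eigenvalue condition. Simon et al. (2026) treat analytic decoders that extend to the closed latent cube in quantile coordinates, under an additional condition on the relative frame of any two candidate models. Theorem 2.2 needs no deformation path, boundary data, analyticity or relation among the column lengths.

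That the VAE objective counts dimensions and favors orthogonality is known (Dai & Wipf, 2019; Rolinek et al., 2019; Reizinger et al., 2022). Appendix C adapts these calculations to sequences of masked models.

## 3. Examples

We report no experiments. Instead, we derive consequences for the three tasks examined in SR and show where the assumptions are needed.

**Latent Traversal** Theorem 2.1 determines exactly which masks force every learned traversal to move a single true factor.

**Corollary 3.1.** *In the free-mask setting, a family of masks identifies all factors up to sign and permutation, for every regular orthogonal model whose decoder is an injective immersion, if and only if the patterns are distinct. For $m$ factors, the least possible number of domains is $\lceil\log_2(m+1)\rceil$.*

*Proof.* Sufficiency is case 1 of Theorem 2.1. If two factors have the same pattern, take $g=\mathrm{id}$ and $b=0$, and rotate these two factors by $\pi/4$. Finally, there are $2^L-1$ nonempty patterns, and the binary expansions of $1,\dots,m$ attain the bound. □

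**Counterfactual Generation** Take each block that is active in domain $k$ from the code of an observation in which that block is active. Decode the assembled code with the mask of domain $k$. Since $h_T$ does not depend on the domain, (3) shows that the output equals the true decoder applied to the same assembly of true factors.

**Domain Adaptation** A factor that is correct in one domain, for example a simulator, is correct in every domain that shares it. This does not require (N).

**Corollary 3.2.** *Assume the hypotheses of Theorem 2.1 except (N), and match the masks by Lemma B.1. Let $i,j\in B_T$. If $\hat z_j=z_i$ in one domain of $T$, then $\hat z_j=z_i$ in all of them.*

The proof is at the end of Appendix B.

**Role of the Assumptions** Appendix D proves the following.

**Proposition 3.3.** *Even for one-dimensional blocks, Theorem 2.1 becomes false if (a) the second model need not be orthogonal, (b) $\lambda\ge L$, or (c) the decoders need only be Lipschitz embeddings, rather than bi-Lipschitz maps, on the sets $E_k$ and $\hat E_k$.*

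**Conclusion** Masks, a column penalty and the diagonal posterior of a VAE together identify nonlinear private and shared factors. Our results concern population distributions and use the Gaussian tails, and we claim no finite-sample rate. Unlike the linear result of SR, they require Gaussian factors and an orthogonal true decoder. We do not know whether (N) can be removed for shared blocks with several factors.

## References

Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. Interventional causal representation learning. *ICML*, 2023.

Allen, C. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559, 2024.

Anonymous. Learning switchable representation with masked decoding and sparse encoding. Manuscript, n.d.

Buchholz, S., Besserve, M., and Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.

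Gresele, L., von Kügelgen, J., Stimper, V., Schölkopf, B., and Besserve, M. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

Horan, D., Richardson, E., and Weiss, Y. When is unsupervised disentanglement possible? *NeurIPS*, 2021.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

Kong, L., et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

Moran, G. E. and Krishnan, A. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.

Nash, J. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63, 1956.

Reizinger, P., et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

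Rolinek, M., Zietlow, D., and Martius, G. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.

Shrestha, S. and Fu, X. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025.

Simon, M. C., Frossard, P., and De Vleeschouwer, C. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

Timilsina, S., Nguyen, H.-S., Shrestha, S., and Fu, X. Content-style identification via differential independence. arXiv:2605.17827, 2026.

Xu, D., Yao, D., Lachapelle, S., Taslakian, P., von Kügelgen, J., Locatello, F., and Magliacane, S. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

## A. Formal statement and proof of Theorem 2.2

A metric $G$ on $\mathbb R^n$ is *tame* if it is $C^1$ and $G$, $G^{-1}$ and $DG$ are bounded. A *Gaussian chart* is a $\gamma$-preserving $C^2$ diffeomorphism $\phi$ of $\mathbb R^n$ such that $D\phi$, $(D\phi)^{-1}$ and $D^2\phi$ are bounded. Gaussian charts form a group and carry tame metrics to tame metrics.

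A coordinate $s$ of a Gaussian chart $(s,\eta)$ is a *factor* if $\langle ds,d\eta_j\rangle_G=0$ for all $j$. Its *ray* is the set $\{s\ge0,\ \eta=0\}$.

**Theorem A.1.** *Let $t$ and $s$ be factors for the same tame metric. If the ray of $t$ stays within bounded distance of the ray of $s$, then $s=t$.*

To obtain Theorem 2.2, note that $g$ and $\hat g$ have the same image, namely the support of the common law. The metric $G=Dg^\top Dg$ is tame. The map $\phi=\hat g^{-1}\circ g$ is bi-Lipschitz, $C^2$ and $\gamma$-preserving. Its second derivative is bounded because

$$
D\hat g\,D^2\phi=D^2g-D^2\hat g(D\phi,D\phi).
$$

Thus $z_1$ and $\phi_1$ are factors, and Theorem A.1 applies.

*Proof of Theorem A.1.* If $n=1$, then $s=\pm t$, and the rays fix the sign. Assume $n\ge2$.

We work in the chart $(t,y)$ of the first factor and write $\phi=(s,\eta)$ for the second chart. After multiplying $G$ by a positive function, we have $G^{-1}=\operatorname{diag}(1,K(t,y))$ with $K$, $K^{-1}$ and $DK$ bounded. Put

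$$
f=s-t,\qquad U=|f|+|df|,\qquad \langle y\rangle=1+|y|.
$$

Norms are Euclidean, and $\nabla$ denotes the gradient in $y$. Fix a common Lipschitz constant $A\ge1$ for $U$ and $df$. A threshold $t_*\ge2$ will be enlarged finitely many times, which never worsens an earlier constant.

**Step 1. Bounds near the ray.** Since $\phi$ preserves $\gamma$,

$$
s^2-t^2=|y|^2-|\eta|^2+2\log|\det D\phi|. \tag{5}
$$

The last term and its differential are bounded. By the hypothesis on the rays, $\eta(t,0)$ is bounded and $s(t,0)$ is bounded below for $t\ge0$. Hence $|\eta|\le C\langle y\rangle$ for $t\ge0$. Equation (5) and its differential give

$$
|s^2-t^2|\le C\langle y\rangle^2,\qquad |s\,ds-t\,dt|\le C\langle y\rangle .
$$

In particular, $f(t,0)$ is bounded for $t\ge0$, and so $|f|\le C\langle y\rangle$ there.

Consider the cone $\mathcal C=\{t\ge t_*,\ |y|\le2\theta_1t\}$, with $\theta_1$ small and $t_*\ge1/\theta_1$ large. On $\mathcal C$ we have $t/2\le s\le2t$. Using $f=(s^2-t^2)/(s+t)$ and $s\,df=(s\,ds-t\,dt)-f\,dt$, we obtain

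$$
|f|\le C\langle y\rangle^2/t,\qquad |df|\le C\langle y\rangle/t\qquad\text{on }\mathcal C. \tag{6}
$$

Since $\phi$ is bi-Lipschitz, $|\phi(t,y)-\phi(t,0)|\ge2c|y|$ for some $c>0$. For small $\theta_1$, (6) gives $|s(t,y)-s(t,0)|\le c|y|$. Therefore

$$
|\eta|\ge c|y|-C\qquad\text{on }\mathcal C. \tag{7}
$$

**Step 2. Two exact identities.** Let $H(t)=-\log\gamma([t,\infty))$. We use the standard facts

$$
H'>0,\quad 0<H''<1,\quad t\le H'(t)\le t+\tfrac1t\ \ (t>0),\quad H(t)=\tfrac{t^2}2+\log\big(\sqrt{2\pi}H'(t)\big).
$$

Set $\tau=H(t)$, $\hat\tau=H(s)$ and $F=\hat\tau-\tau$. In the coordinates $(\tau,y)$, the Gaussian measure is $e^{-\tau}d\tau\,\gamma(dy)$. The inverse metric is proportional to $\operatorname{diag}(1,\kappa)$, where $\kappa=K/H'(t)^2$. Define

$$
q=F_\tau,\quad Q=\nabla F^\top\kappa\nabla F,\quad Z=(1+q)^2+Q,\quad w=\frac{1+q}Z,\quad V=\frac{\kappa\nabla F}Z .
$$

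Because $s$ is a factor, the coordinate field $\partial/\partial\hat\tau$ of the chart $(\hat\tau,\eta)$ is the metric gradient of $\hat\tau$ divided by its squared length. This field is $(w,V)$. Its divergence with respect to the Gaussian measure is $-1$, since that measure also equals $e^{-\hat\tau}d\hat\tau\,\gamma(d\eta)$. Writing $\operatorname{div}_\gamma V=\operatorname{div}_yV-y\cdot V$, we get

$$
w_\tau+\operatorname{div}_\gamma V=w-1. \tag{8}
$$

For a constant $c_0$ to be chosen, put

$$
\tilde F=F-c_0,\qquad \mathcal B=\tfrac12\log Z-qw,\qquad \mathcal R=\frac{\nabla F^\top\kappa_\tau\nabla F}{2Z}.
$$

The definitions give $qw+V\cdot\nabla F=1-w$ and $\partial_\tau\frac12\log Z=wq_\tau+V\cdot\nabla q+\mathcal R$. Combining these with (8) yields

$$
\partial_\tau\big[(e^{\tilde F}-1)w-\tilde F\big]+\operatorname{div}_\gamma\big[(e^{\tilde F}-1)V\big]=1-w-q, \tag{9}
$$

$$
\partial_\tau\mathcal B-\operatorname{div}_\gamma(qV)=q(1-w)+\mathcal R. \tag{10}
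$$

**Step 3. An energy inequality.** Let $\Delta=q^2+Q$. For small $\Delta$, Taylor expansion gives

$$
w=1-q+q^2-Q+O(\Delta^{3/2}),\qquad \mathcal B=\tfrac12\Delta+O(\Delta^{3/2}). \tag{11}
$$

Differentiating $\kappa$ shows, again for small $\Delta$, that

$$
|\mathcal R|\le C\big(H'(t)^{-1}+H'(t)^{-2}\big)Q. \tag{12}
$$

Call a point *good* if $t\ge t_*$, $|f|\le\varepsilon t$ and $|df|\le\varepsilon$, where $\varepsilon$ is a small constant. We have

$$
1+q=\frac{H'(s)}{H'(t)}(1+f_t),\qquad \nabla F=H'(s)\nabla f,\qquad |H'(s)-H'(t)|\le|f|. \tag{13}
$$

At good points, it follows that $|V|\le C$ and

$$
\tfrac12t|f|\le|F|\le2t|f|,\qquad \sqrt\Delta\le C\big(|df|+|f|/t\big),\qquad |df|\le C\big(\sqrt\Delta+|f|/t\big). \tag{14}
$$

Define

$$
\mathcal E=(e^{\tilde F}-1)w-\tilde F+2\mathcal B,\qquad \mathcal J=(e^{\tilde F}-1-2q)V.
$$

With $\psi(v)=v-1-\log v\ge0$, we can write $\mathcal E=\psi(we^{\tilde F})-\psi(w)+2\mathcal B$. Here $\psi(w)=q^2/2+O(\Delta^{3/2})$. The right side of (9) plus twice that of (10) is $\Delta+O(\Delta^{3/2})+2\mathcal R$.

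We can therefore fix $\varepsilon$ small and $t_*$ large, independently of $c_0$, so that at good points

$$
\mathcal E\ge\psi(we^{\tilde F})+\tfrac14\Delta,\qquad \partial_\tau\mathcal E+\operatorname{div}_\gamma\mathcal J\ge\tfrac12\Delta. \tag{15}
$$

From now on, constants may depend on $c_0$. At good points we also have

$$
\mathcal E+|\mathcal J|\le C(1+|F|+e^F), \tag{16}
$$

$$
\mathcal E\le1\ \Longrightarrow\ U\le C\big(\sqrt{\mathcal E}+1/t\big). \tag{17}
$$

For (17), observe that $\mathcal E\le1$ bounds $|F|$ by (15), and then use (14).

For $\theta,\delta>0$ and $a\ge0$, let $\chi=\chi_{\theta,a,\delta}$ equal $1$ when $|y|\le\theta t+a$, equal $0$ when $|y|\ge\theta t+a+\delta$, and be linear in $|y|$ in between. It is nondecreasing in $t$. Suppose that its support in $\{t\ge t_*\}$ consists of good points, and set

$$
W(t)=\int\chi\,\mathcal E\,d\gamma(y).
$$

We integrate (15) by parts in $y$ and use $\chi_\tau\mathcal E\ge0$. For $t_*\le t'<t''$, this gives

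$$
W(t')+\frac12\int_{t'}^{t''}\!\!\int\chi\Delta\,d\gamma\,H'dt\ \le\ W(t'')+\int_{t'}^{t''}\!\!\int|\nabla\chi||\mathcal J|\,d\gamma\,H'dt. \tag{18}
$$

**Step 4. The energy vanishes at infinity.** By (6), we may fix $\theta_1$ so that all points of $\mathcal C$ are good. On $\mathcal C$, the formula for $H$ and (5) give $F=\frac12(|y|^2-|\eta|^2)+O(1)$. By (7) and (16),

$$
(\mathcal E+|\mathcal J|)\,e^{-|y|^2/2}\le Ce^{-c|y|^2}\qquad\text{on }\mathcal C. \tag{19}
$$

Use $\chi=\chi_{\theta_1,0,1}$, first with $c_0=0$. By (19), the right side of (18) stays bounded as $t''\to\infty$. Since $\Delta H'\ge c|\nabla F|^2/t$, we obtain

$$
\int_{t_*}^\infty\frac{dt}t\int\chi|\nabla F|^2\,d\gamma<\infty.
$$

The integral $\int^\infty dt/t$ diverges. Hence there are $t_j\to\infty$ with $\nabla F(t_j,\cdot)\to0$ in $L^2_{\rm loc}$.

By (6), (13) and (14), we have $|F|\le C\langle y\rangle^2$ and $|\nabla F|\le C\langle y\rangle$ on $\mathcal C$. After passing to a subsequence, $F(t_j,\cdot)$ therefore converges locally uniformly to a constant. We now take $c_0$ to be this constant.

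By (6) and (14), $\Delta(t_j,y)\to0$ for each $y$. Thus $\mathcal E(t_j,y)\to0$, and $W(t_j)\to0$ by dominated convergence. Taking $t''=t_j$ in (18) and using (19) gives, for some $c_1>0$,

$$
W(t)\le Ce^{-c_1t^2}\qquad(t\ge t_*). \tag{20}
$$

**Step 5. From a cone to a half-space.** Fix $0<\theta<\theta_1$ with $\theta^2<c_1$. Then fix $0<\delta\le1$ with $21A\delta\le\varepsilon$ and $42A\delta\le\theta/4$. Let

$$
\Omega_a=\{t\ge t_*,\ |y|\le\theta t+a\}.
$$

We claim that, for one sufficiently large $t_*$, we have $U\le\delta^2$ on every $\Omega_a$.

We use the following observation. Suppose that $U(t,y_0)>\delta^2$, and that the ball $|y-y_0|\le\delta$ at time $t$ consists of good points with $\chi=1$. Then $U\ge\delta^2/2$ on the ball of radius $\delta^2/(2A)$ about $y_0$. If $t_*$ is large in terms of $\delta$, (17) bounds $\mathcal E$ below on this ball by a positive constant. Consequently

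$$
W(t)\ge c_\delta\,e^{-(|y_0|+\delta)^2/2}. \tag{21}
$$

For $|y_0|\le\theta t$ and large $t_*$, (21) contradicts (20). This proves the claim for $a=0$.

Assume the claim for some $a\ge0$, and write $\rho=\theta t+a$. Moving radially in $y$ from $\Omega_a$ shows that, on $\Omega_{a+4\delta}$,

$$
|df|\le5A\delta,\qquad |f|\le21A\delta^2.
$$

These points are good, and (14) gives $|F|\le\delta\theta t/4$. By (16),

$$
\mathcal E+|\mathcal J|\le Ce^{\delta\theta t/4}\le Ce^{\delta\rho/4}\qquad\text{on }\Omega_{a+4\delta}.
$$

Now use $\chi=\chi_{\theta,a+3\delta,\delta}$. We still have $W(t_j)\to0$ by dominated convergence. Indeed, (19) applies inside $\mathcal C$, while outside $\mathcal C$ the last display gives $\chi\mathcal E\le Ce^{\delta|y|/4}$.

Apply (18), change the integration variable to $\rho'=\theta t'+a$, and use $H'(t')\le2\rho'/\theta$ and the Gaussian tail bound. This gives

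$$
W(t)\le C_\delta\int_\rho^\infty(\rho')^{n+1}e^{\delta\rho'/4-(\rho'+3\delta)^2/2}\,d\rho'\le C'_\delta\,e^{-\rho^2/2-5\delta\rho/2}. \tag{22}
$$

The constants do not depend on $a$.

If $U(t,y_0)>\delta^2$ at a point with $|y_0|\le\rho+\delta$, then (21) and (22) imply $e^{\delta\rho/2}\le C''_\delta$. Since $\rho\ge\theta t_*$, one choice of $t_*$ excludes this for all $a$. The claim therefore passes from $a$ to $a+\delta$, and it holds for all $a$.

Letting $a\to\infty$ in (22) gives $\mathcal E=0$ on $\{t\ge t_*\}$. By (15), $F$ is constant there, so $s=s_0(t)$ for an increasing function $s_0$.

The map $\phi$ sends $\{t=t_*\}$ onto an open and closed subset of $\{s=s_0(t_*)\}$, hence onto that hyperplane. It therefore sends $\{t>t_*\}$ onto $\{s>s_0(t_*)\}$. Comparing Gaussian masses gives $s_0(t_*)=t_*$. Thus $F=0$ and $f=0$ on the half-space.

**Step 6. From a half-space to the whole space.** Suppose that $\bar t=\inf\{t':f=0\text{ on }\{t\ge t'\}\}$ is finite. Then $U=0$ on $\{t=\bar t\}$. By (13) and the Lipschitz bound on $U$, $\Delta$ is uniformly small on a thin slab $\bar t-\delta'\le t\le\bar t$.

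On this slab, $H'(t)$ is bounded above and away from zero. By (11) and (12), $\mathcal B\ge\Delta/4$ and $|q(1-w)+\mathcal R|\le C\mathcal B$. Both $\mathcal B$ and $qV$ are bounded and have bounded first derivatives. Integrating (10) therefore gives

$$
\frac d{d\tau}\int\mathcal B\,d\gamma\ge-C\int\mathcal B\,d\gamma.
$$

So $e^{C\tau}\int\mathcal B\,d\gamma$ is nonnegative and nondecreasing, and it vanishes at the upper end of the slab. Hence $\Delta=0$ and $F=0$ on the slab. This contradicts the definition of $\bar t$. □

Duplicating variables gives a version for several coordinates.

**Lemma A.2.** *Let $G=G_0(v)\oplus G_1(v,y)$ be a tame metric in coordinates $(v,y)$. If $y$ is bounded on the ray of a factor $s$, then $s$ depends only on $v$.*

*Proof.* Let $(s,\eta)$ be the chart of $s$. On triples $(v,y,y')$, consider the tame metric $G_0(v)\oplus G_1(v,y)\oplus G_1(v,y')$. Both

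$$
\big(s(v,y),\eta(v,y),y'\big)\qquad\text{and}\qquad\big(s(v,y'),\eta(v,y'),y\big)
$$

are Gaussian charts whose first coordinates are factors. If $(v(\alpha),y(\alpha))$ parametrizes the original ray, then the new rays are $(v(\alpha),y(\alpha),0)$ and $(v(\alpha),0,y(\alpha))$. They are at bounded distance from each other. Theorem A.1 gives $s(v,y)=s(v,y')$. □

## B. Proof of Theorem 2.1

Put $M_k=g(E_k)$, which is the support of $P_k$. We repeatedly use the fact that a bi-Lipschitz map between affine spaces of equal dimension is onto. Its image is closed, and it is open by invariance of domain.

**Lemma B.1.** *Let both models be regular, let $g$ be an injective immersion, and suppose that $\hat M_k=M_k$ for all $k$. Then $\hat r\ge r$. If equality holds, the masks agree up to a permutation.*

*Proof.* The point $x_0=\hat g(\hat b)$ lies in every $M_k$. Thus $x_0=g(z_0)$ with $z_0\in\bigcap_kE_k$. The tangent space $Y_k=T_{x_0}M_k$ has the two bases

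$$
\{\partial_ig(z_0):i\in S_k\}\qquad\text{and}\qquad\{\partial_j\hat g(\hat b):j\in\hat S_k\}.
$$

The $m$ true columns are linearly independent.

For free masks, $m=\dim\sum_kY_k\le\hat m$. If equality holds, the learned columns are also independent. For each nonempty $T$, we then have

$$
\sum_{T'\supseteq T}|B_{T'}|=\dim\bigcap_{k\in T}Y_k=\sum_{T'\supseteq T}|\hat B_{T'}|.
$$

Downward induction gives $|B_T|=|\hat B_T|$.

For private/shared masks, we have $\hat m_k+\hat m_{\rm shared}=m_k+m_{\rm shared}$ and $\hat m_{\rm shared}\le\dim\bigcap_kY_k=m_{\rm shared}$. Hence

$$
\hat r-r=(L-\lambda)(m_{\rm shared}-\hat m_{\rm shared})\ge0,
$$

and equality forces all block sizes to agree. □

*Proof of Theorem 2.1.* By Lemma B.1, we may assume that $\hat S_k=S_k$. As in Appendix A, the map

$$
\phi_k=(\hat g|_{\hat E_k})^{-1}\circ g|_{E_k}
$$

is a Gaussian chart. All its coordinates are factors for the metric $\operatorname{diag}(\ell_i^2)_{i\in S_k}$.

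Injectivity of $g$ gives $\hat g(\hat E_T)\subseteq\bigcap_{k\in T}M_k=g(E_T)$. The dimensions agree, so these sets are equal. Thus the maps $\phi_k$ with $k\in T$ all restrict to the same bijection $E_T\to\hat E_T$.

We prove (3) by downward induction on $T$. Fix a nonempty block $B_T$ and assume (3) for all $T'\supsetneq T$.

It suffices to show that $\hat z_{B_T}$ depends only on $z_{B_T}$ in each domain $k\in T$. The resulting map $h_T$ is then independent of $k$, because $z_{B_T}$ takes all values on $E_T$. The inverse of $Dh_T$ is a diagonal block of $(D\phi_k)^{-1}$ and is therefore bounded. Hadamard's global inverse function theorem makes $h_T$ a diffeomorphism. It preserves $\gamma$, so in dimension one it equals $\pm\mathrm{id}$.

*Private blocks.* Let $T=\{k\}$. By induction, the differentials $d\hat z_j$ and $dz_j$ with $j\in S_k\setminus B_T$ span the same space. Taking orthogonal complements gives the same statement for $j\in B_T$. Hence $\hat z_{B_T}$ depends only on $z_{B_T}$.

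*Shared blocks.* Let $|T|\ge2$. For $j\in B_T$, let $X_j=\partial z/\partial\hat z_j$, viewed as a vector field on $E_T$. The other coordinates that vary on $E_T$ belong to blocks that are already identified. So the vectors $X_j$ form a basis of $\mathbb R^{B_T}$ at every point.

Call a partition of $B_T$ *admissible* if, for each $j\in B_T$, there is a class $I$ such that $X_j\in\mathbb R^I$ throughout $E_T$. The partition with one class is admissible. Choose an admissible partition with as many classes as possible.

Fix a class $I$ and put $\hat I=\{j:X_j\in\mathbb R^I\}$. The fields indexed by $\hat I$ form a basis of $\mathbb R^I$. Each slice $z+\mathbb R^I\subseteq E_T$ is therefore parametrized locally by $\hat z_{\hat I}$, with the other learned coordinates constant.

We now use the classical argument for Dupin's theorem. Fix $k\in T$ and $a\in S_k\setminus I$. Differentiating the orthogonality relations gives, for distinct $i,i'\in I$,

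$$
\langle\partial_i\partial_{i'}g,\partial_ag\rangle=0,\qquad \langle\partial_i^2g,\partial_ag\rangle=-\ell_i\,\partial_a\ell_i. \tag{23}
$$

Thus the shape operator of $g(z+\mathbb R^I)$ in the normal direction $\partial_ag$ has eigenvectors $\partial_ig$, with eigenvalues $-\partial_a\log\ell_i$.

This normal vector is a linear combination of the learned columns indexed by $S_k\setminus\hat I$. The first identity of (23), applied to $\hat g$, shows that the learned columns indexed by $\hat I$ are eigenvectors as well. An eigenvector cannot have nonzero components in two different eigenspaces. Writing $X_j^i$ for the components of $X_j$, we conclude that

$$
X_j^i\,X_j^{i'}\,\partial_a(\ell_i/\ell_{i'})=0\quad\text{on }E_T\qquad(j\in\hat I,\ i,i'\in I). \tag{24}
$$

Declare $i,i'\in I$ equivalent if $\partial_a(\ell_i/\ell_{i'})$ vanishes on $E_k$. For inequivalent indices, (N), (24) and continuity give $X_j^iX_j^{i'}=0$ on $E_T$. Since $X_j$ never vanishes and $E_T$ is connected, $X_j$ is supported in a single equivalence class throughout $E_T$. Splitting $I$ into these classes thus preserves admissibility. By maximality, there is only one equivalence class.

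This holds for all $a\in S_k\setminus I$, so on $E_k$ the ratios $\ell_i/\ell_{i'}$ with $i,i'\in I$ depend only on $z_I$. After division by one $\ell_i^2$ with $i\in I$, the metric has the form required in Lemma A.2, with $v=z_I$.

For $j\in\hat I$, the preimage of the line $\hat b+\mathbb Re_j\subseteq\hat E_T$ is an integral curve of $X_j$. Hence $z_{S_k\setminus I}$ is constant on it. The ray of $\hat z_j$ in the chart $\phi_k$ stays within bounded distance of this curve. By Lemma A.2, $\hat z_j$ depends only on $z_I$. This completes the induction.

*The two automatic cases.* In case 1, (N) is vacuous. In case 2, each of the finitely many functions $\partial_a(\ell_i/\ell_{i'})$ is analytic on $\mathbb R^m$. Those that are not identically zero have closed null zero sets. Suppose that $b$ avoids these sets. Each such function is then nonzero at $b\in E_T$, so by analyticity it cannot vanish on a nonempty open subset of $E_T$. □

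*Proof of Corollary 3.2.* The statements about the charts $\phi_k$ at the start of the preceding proof do not use (N). In the domain where $\hat z_j=z_i$, equation (5) shows that all other learned coordinates are bounded along $b+\mathbb Re_i$. This line lies in $E_T$, where the learned coordinates agree across the domains of $T$. In each of these domains, the ray of $z_i$ therefore stays within bounded distance of the ray of $\hat z_j$. Theorem A.1 applies. □

## C. Details of the VAE limit

*Proof of Theorem 2.3.* Write $n_k=|S_k|$, and regard $g_k=g|_{E_k}$ as a map on $\mathbb R^{S_k}$. For $x=g(z)\in M_k$, put

$$
\Gamma_k(x)=\tfrac12|z_{S_k}|^2+\sum_{i\in S_k}\log\ell_i(z).
$$

*Upper bound.* Use the true model with the following encoder, where $z=g^{-1}(x)$. If $z_i\ne b_i$, set $(\mu_i,\sigma_i)=(z_i,\sqrt\beta/\ell_i(z))$. Otherwise set $(\mu_i,\sigma_i)=(0,1)$. In domain $k$, almost surely $z_i\neq b_i$ exactly when $i\in S_k$. By Taylor expansion, the expected squared reconstruction error is $n_k\beta+O(\beta^{3/2})$, uniformly in $x$. Hence

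$$
\beta^{-1}\inf J_\beta\le\sum_k\pi_k\Big(\frac{n_k}2\log\frac1\beta+\mathbb E_{P_k}\Gamma_k\Big)+r+o(1). \tag{25}
$$

*The limiting model.* Pass to a subsequence on which the masks are constant, the rest points converge, and $\hat g_\nu\to\hat g$ in $C^2_{\rm loc}$. This is possible by the Arzelà–Ascoli theorem, and the limit belongs to $\mathcal M_R$.

All terms of (4) are nonnegative, so (25) forces the expected squared reconstruction errors to zero. The uniform lower Lipschitz bound implies $\operatorname{dist}(x,\hat M_{\nu,k})\to\operatorname{dist}(x,\hat M_k)$ for every $x$. By Fatou's lemma and closedness, $M_k\subseteq\hat M_k$. In particular, $\hat n_k\ge n_k$.

*Lower bound.* Restrict the encoder to $\hat S_k$, write $\sigma=\sqrt{\beta_\nu}\,\omega$, and define

$$
\Lambda_{\nu,k}(x)=\frac1{2\beta_\nu}\mathbb E_\epsilon\|x-\hat g_{\nu,k}(\zeta)\|^2+\frac12\sum_{i\in\hat S_k}(\mu_i^2-\log\omega_i^2-1).
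$$

Dropping nonnegative terms in (4) gives

$$
\beta_\nu^{-1}J_{\beta_\nu}\ge\sum_k\pi_k\Big(\frac{\hat n_k}2\log\frac1{\beta_\nu}+\mathbb E_{P_k}\Lambda_{\nu,k}\Big)+\hat r. \tag{26}
$$

Let $\zeta'$ be an independent copy of $\zeta$ given $x$. The expected squared error is at least the variance

$$
\tfrac12\mathbb E\|\hat g_{\nu,k}(\zeta)-\hat g_{\nu,k}(\zeta')\|^2\ge\beta_\nu|\omega|^2/R^2. \tag{27}
$$

Thus $\Lambda_{\nu,k}$ is uniformly bounded below. Comparing (25) with (26) gives $\hat n_k=n_k$, and hence $\hat M_k=M_k$.

Fix $x\in M_k$ and consider any subsequence on which $\Lambda_{\nu,k}(x)$ is bounded. By (27), the quantities $\mu_i$, $\omega_i$ and $1/\omega_i$ are bounded, so we may assume that they converge. The limit of $\mu$ must be $\hat g_k^{-1}(x)$. By Taylor expansion, the variance in (27) divided by $\beta_\nu$ tends to $\sum_i\omega_i^2\hat\ell_i^2$. Since $\frac12(\omega^2\ell^2-\log\omega^2-1)\ge\log\ell$, we obtain

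$$
\liminf_\nu\Lambda_{\nu,k}(x)\ge\hat\Gamma_k(x).
$$

Fatou's lemma, (25) and (26) now give

$$
\sum_k\pi_k\,\mathbb E_{P_k}(\hat\Gamma_k-\Gamma_k)+(\hat r-r)\le0. \tag{28}
$$

*Identification.* The change-of-variables formula on $M_k$ and the orthogonality of $g$ yield

$$
\mathbb E_{P_k}(\hat\Gamma_k-\Gamma_k)=\mathrm{KL}(P_k\|\hat P_k)+\mathbb E_{P_k}\log\frac{\prod_{i\in\hat S_k}\hat\ell_i}{\sqrt{\det(D\hat g_k^\top D\hat g_k)}}.
$$

By Hadamard's determinant inequality, the last integrand is nonnegative and vanishes exactly when the columns are orthogonal. By Lemma B.1, $\hat r\ge r$. So every term in (28) vanishes. We conclude that $\hat P_k=P_k$ and $\hat r=r$, and by continuity the limiting model is orthogonal. Theorem 2.1 applies to it.

Finally, put $z^*=\hat g_k^{-1}(x)$. Then

$$
|\zeta-z^*|\le R\,\|\hat g_{\nu,k}(\zeta)-x\|+R\,\|\hat g_k(z^*)-\hat g_{\nu,k}(z^*)\|.
$$

The first term tends to zero in $L^2$, as shown above. The second does so by dominated convergence. Jensen's inequality gives $\mu\to z^*$ in $L^2(P_k)$, and (3) finishes the proof. □

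## D. Proof of Proposition 3.3

All examples use private/shared masks, one-dimensional true blocks and $b=\hat b=0$. We write $z_s$ for the shared factor.

**(a)** We use a measure-preserving deformation in the spirit of Hyvärinen & Pajunen (1999). Take $L=2$ and $g=\mathrm{id}$. Let $\omega(z_1,z_s)$ be a nonzero smooth function with compact support in $\{z_1>1\}$. Let $\hat g$ act on $(z_1,z_s)$ by a short-time flow of

$$
e^{(z_1^2+z_s^2)/2}\,(\partial_{z_s}\omega,\,-\partial_{z_1}\omega).
$$

This regular decoder preserves the Gaussian measure on $E_1$ and fixes $E_2$ pointwise. A coordinatewise map of the plane that is the identity outside a compact set is the identity. So (3) fails.

**(b)** Take $g=\mathrm{id}$ on $\mathbb R^{L+1}$. Give the second model two private factors per domain and no shared factor, with

$$
\hat g(\hat z)=\sum_k(\hat z_{k,1}e_k+\hat z_{k,2}e_s).
$$

This model is regular and orthogonal and has the same distributions. Its penalty is $2L\le L+\lambda=r$. Both models use two coordinates in each domain, so the KL term does not discourage this duplication. This is why (4) retains the column penalty.

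**(c)** On the unit square with coordinates $(p,\hat q)$, put

$$
A=p\hat q+\epsilon\sin(2\pi p)\sin(2\pi\hat q),\qquad q=A_p,\qquad \hat p=A_{\hat q}.
$$

For small $\epsilon>0$, both $(p,q)$ and $(\hat p,\hat q)$ are coordinate systems onto the unit square. They satisfy

$$
dp\wedge dq=A_{p\hat q}\,dp\wedge d\hat q=d\hat p\wedge d\hat q.
$$

Moreover, $\hat p=\frac12$ exactly when $p=\frac12$. Define a periodic metric $G$ by

$$
|dp|_G^2=|d\hat q|_G^2=A_{p\hat q},\qquad \langle dp,d\hat q\rangle_G=-A_{pp}=-A_{\hat q\hat q}.
$$

Direct substitution gives $\langle dp,dq\rangle_G=\langle d\hat p,d\hat q\rangle_G=0$.

For small $\epsilon$, the form $2G-dp^2-dq^2$ is a smooth metric on the torus. By Nash's theorem, it is induced by a smooth periodic map $\Psi(p,q)$ into a Euclidean space. Take $L=2$ and let $\Phi$ be the Gaussian distribution function. With $p_k=\Phi(z_k)$ and $q=\Phi(z_s)$, set

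$$
g(z_1,z_2,z_s)=\big(p_1,\ p_2,\ q,\ \Psi(p_1,q)+\Psi(p_2,q)-\Psi(\tfrac12,q)\big).
$$

This is an injective immersion. Each domain is a copy of the open square with metric $2G$ and measure $dp\,dq$.

Reparametrize domain $k$ by $(\hat p,\hat q)=(\Phi(\hat z_k),\Phi(\hat z_s))$, and call the result $\hat g_k$. The two maps agree when the private coordinates vanish. So they are the restrictions of the single decoder

$$
\hat g=\hat g_1(\hat z_1,\hat z_s)+\hat g_2(\hat z_2,\hat z_s)-\hat g_1(0,\hat z_s).
$$

Both models are orthogonal, have bounded derivatives, embed each domain, and have the same masks and distributions. However, $q=\hat q+2\pi\epsilon\cos(2\pi p)\sin(2\pi\hat q)$, so $\hat z_s$ is not a function of $z_s$ alone. □
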